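# The Gibbs Sampler for Bounded Orthomonotone Densities

Claude

*Autonomous unpublished manuscript*

Let $f$ be a density on $[0,1]^d$ that is nonincreasing in each argument, with $B=f(0)<\infty$. Naive rejection is still running after $n$ trials with probability $(1-1/B)^n$. We show that if the Gibbs sampler visits the coordinates forward and then backward, its total variation error after $n$ such round trips is at most the same number, in every dimension and from every starting point. For $d\ge2$ the bound is the best possible, and an explicit stopping rule makes the output exact. The change of direction matters. For fixed $B>1$, over the orthomonotone densities with $1/B\le f\le B$, the usual one-way sampler needs a number of sweeps of exact order $\log d$ in the worst case.

Categories and Subject Descriptors: G.3 [**Mathematics of Computing**]: Probability and Statistics

General Terms: Algorithms, Theory

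Additional Key Words and Phrases: Gibbs sampler, mixing time, random variate generation, systematic scan, unimodality

## 1. INTRODUCTION

A function on $[0,1]^d$ is orthomonotone if it is nonincreasing in each of its arguments. Unless stated otherwise, $f$ is an orthomonotone Borel density on $[0,1]^d$, and $B=f(0)$ is finite. Rejection from the uniform density then takes $B$ trials on average.

Devroye [1997] designed exact generators for this class as an alternative to the Gibbs sampler, which repeatedly replaces one coordinate by a draw from its conditional density and is only correct in the limit. His test A suggests that the limit may be approached slowly. One of the test densities is uniform on three thin arms that meet at the origin, and the Gibbs sampler seldom moves from one arm to another. Yet by his rough count, it still does slightly better than naive rejection.

We ask whether that is an accident. *Can an orthomonotone density make the Gibbs sampler slower than naive rejection?* One might expect so. In high dimension there is room for many arms, the density need not be smooth or log-concave, and the chain may start at a very unlikely point.

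The answer depends upon the order of the updates. A *forward sweep* updates coordinates $1,\dots,d$, and a *backward sweep* updates $d,\dots,1$. The *one-way sampler* repeats forward sweeps. The *two-way sampler* repeats *round trips*, each made of a forward and a backward sweep.

Counting one round trip against one trial, the two-way sampler is never slower than naive rejection, and in the worst case the two are exactly tied. The one-way sampler can be slower by a factor of order $\log d$, even when $f$ is within one percent of the uniform density. We also prove a logarithmic upper bound, which matches this factor for densities that are bounded away from zero.

## 2. EARLIER WORK

Convergence of the Gibbs sampler has been studied under positivity conditions [Roberts and Polson 1994], log-concavity [Ascolani et al. 2024] and isoperimetry [Goyal et al. 2025]. We assume none of these.

The closest work concerns the uniform distribution on a monotone subset of $\{0,1\}^d$ that contains a fraction $1/B$ of the vertices. Up to a reflection, this is the case in which $f$ is uniform on a union of cells of the grid of mesh $1/2$. Ding and Mossel [2014] studied the *random scan*, in which each update picks its coordinate at random, and asked whether $O(d\log d)$ updates suffice for fixed $B$. Fei and Ferreira Pinto [2025] proved that the spectral gap is at least $(1-\sqrt{1-1/B})/d$; see also Chang et al. [2025]. Chen [2026] answered the question, and an appendix to his paper by Peres gives the bound $13B\log(eB)\,d\log(ed)$. The random scan needs the factor $\log d$ even when $B=1$.

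Such results do not carry over to sweeps without loss, because scan orders can differ by powers of $d$ [He et al. 2016]. The comparison theorem of Gaitonde and Mossel [2024] turns the gap above into a contraction factor $1-\Omega(1/(Bd^2))$ per sweep. We obtain $1-1/B$. Blanca and Rafid [2026] derive logarithmic bounds for sweeps in spin systems from approximate tensorization of entropy. That property is not available for monotone sets with a dimension-free constant, as their logarithmic Sobolev constant can be of order $d^2$ for bounded $B$ [Santos et al. 2026].

The two-way sampler itself is a classical way of making the chain reversible [Fill 1991; Roberts and Sahu 1997]. Our stopping rule is a strong uniform time in the sense of Aldous and Diaconis [1987]. As in Mykland et al. [1995], the decision to stop is taken after the move has been made. To our knowledge, the inequality that makes the rule valid is new.

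## 3. OVERVIEW OF THE RESULTS

We write $\|\cdot\|$ for total variation distance, which takes values in $[0,1]$. We assume that exact draws from the one-dimensional conditional densities are available. There are four main results.

(A) The two-way sampler has error at most $(1-1/B)^n$ after $n$ round trips, and can be stopped so as to be exact (Theorem 1). For $d\ge2$, the bound is sharp for every $n$ and $B$.

(B) Each sweep multiplies the chi-square divergence from $f$ by at most $1-1/B$. This too is sharp for $d\ge2$ (Theorem 2).

(C) For fixed $B$ and fixed accuracy, the one-way sampler needs $O(\log(2+D))$ sweeps, where $D$ is the relative entropy of the initial density (Theorem 3).

(D) For every $B>1$, there are orthomonotone densities with $1/B\le f\le B$ for which the one-way sampler needs $\Omega(\log d)$ sweeps from some starting point (Theorem 4).

Table I compares the bounds in the discrete case.

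*Table I. Single-coordinate updates that suffice for error 1/4, from any starting point, on a monotone subset of $\{0,1\}^d$ of relative size $1/B$, $d\ge 2$*

| Scan | Updates | Source |
|---|---|---|
| random | $O(B\log(2B)\,d\log d)$ | Chen [2026], appendix by Peres |
| one-way | $O(Bd^4)$ | Fei and Ferreira Pinto [2025] with Gaitonde and Mossel [2024] |
| one-way | $O(B^2\log^2(2B)\,d\log d)$ | Corollary 1 |
| two-way | $2d\lceil B\log 4\rceil$ | Theorem 1 |

The two longer proofs are in the appendices.

## 4. BASIC PROPERTIES OF A SWEEP

We use the notation $x_{<i}=(x_1,\dots,x_{i-1})$, and similarly $x_{\le i}$ and $x_{>i}$. The conditional densities are

$$p_i(u\mid y_{<i},x_{>i})=\frac{f(y_{<i},u,x_{>i})}{\int_0^1 f(y_{<i},v,x_{>i})\,dv},\qquad 0\le u\le 1 .$$

When the denominator vanishes, we set $p_i\equiv1$, so that the samplers may be started anywhere in the cube. Each $p_i$ is a bounded nonincreasing density in $u$. The forward and backward sweeps leave $f$ invariant and have transition densities

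$$K(x,y)=\prod_{i=1}^d p_i(y_i\mid y_{<i},x_{>i}),\qquad \bar K(y,z)=\prod_{i=1}^d p_i(z_i\mid y_{<i},z_{>i}).$$

The first lemma is standard.

**LEMMA 1.** *For $y,z\in(0,1]^d$, we have $f(z)K(z,y)=f(y)\bar K(y,z)$.*

*Proof.* Put $h_i=(y_{\le i},z_{>i})$, so that $h_0=z$ and $h_d=y$. Then

$$f(h_{i-1})\,p_i(y_i\mid y_{<i},z_{>i})=f(h_i)\,p_i(z_i\mid y_{<i},z_{>i}).$$

This is clear if the denominator of $p_i$ is positive. Otherwise, both sides vanish by monotonicity. Apply the identity for $i=1,\dots,d$. $\square$

We will use Chebyshev's inequality, which says that $\int_0^1 gh\ge\int_0^1 g\int_0^1 h$ for bounded nonincreasing $g$ and $h$. It shows that

$$r_i=\int_0^1 p_i(u\mid y_{<i},x_{>i})\,p_i(u\mid y_{<i},z_{>i})\,du\ \ge\ 1 .$$

Define $r(x,y,z)=\prod_{i=1}^d r_i$, and note that $1\le r<\infty$.

**LEMMA 2.** *Let $x,z\in[0,1]^d$.*

*(a) The function $y\mapsto K(x,y)K(z,y)/r(x,y,z)$ is a density. In particular, $\int K(x,y)K(z,y)\,dy\ge1$.*

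*(b) If $h$ is bounded, Borel and orthomonotone, then $\int K(x,y)h(y)\,dy\ge\int h$. The same holds for a sweep of the first $t$ coordinates and a function $h$ of those coordinates.*

*Proof.* Integrate with respect to $y_d,y_{d-1},\dots,y_1$, in that order. In (a), $r_i$ depends upon $y$ only through $y_{<i}$, so each integration contributes a factor one. In (b), Chebyshev's inequality gives $\int p_d\,h\,dy_d\ge\int h\,dy_d$. The right-hand side is orthomonotone in $y_{<d}$, and we may continue. $\square$

The induction is the one behind the inequality of Harris [1960]. That inequality does not apply directly, because $K(x,\cdot)$ need not be orthomonotone. Part (a) works because the two sweeps visit the coordinates in the same order. By Lemma 1, a round trip from $x$ to $z$ amounts to two forward sweeps, one from $x$ and one from $z$, that meet at a common point.

## 5. THE TWO-WAY SAMPLER

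### 5.1 Bounded Densities On The Unit Cube

The following algorithm is the two-way sampler with a stopping rule attached. It uses only one-dimensional integrals, and $f$ need only be known up to a constant factor.

```
(algorithm two-way)
Z ← any point of [0,1]^d
repeat
    X ← Z
    generate Y by a forward sweep from X
    generate Z by a backward sweep from Y
    generate U uniform [0,1]
until U f(0) r(X,Y,Z) ≤ f(Y)
return Z
```

**THEOREM 1.** *Let $f$ be an orthomonotone density on $[0,1]^d$ with $f(0)=B<\infty$. For every starting point, algorithm two-way returns a vector with density $f$. The number of iterations is geometric with mean $B$ and is independent of the returned vector. If the stopping rule is omitted, then for all $x$ and $n\ge1$,*

$$(K\bar K)^n(x,\cdot)\ \ge\ \bigl(1-(1-1/B)^n\bigr)f\quad\text{almost everywhere},\tag{1}$$

*and therefore*

$$\|(K\bar K)^n(x,\cdot)-f\|\le(1-1/B)^n.\tag{2}$$

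*Proof.* Since $f\le B$ and $r\ge1$, the ratio $f(y)/(B\,r(x,y,z))$ is at most one. It is thus the probability of stopping given $(X,Y,Z)=(x,y,z)$. Given $X=x$, the subprobability density of stopping with $Z=z\in(0,1]^d$ is

$$\int K(x,y)\bar K(y,z)\frac{f(y)}{B\,r(x,y,z)}\,dy=\frac{f(z)}B\int\frac{K(x,y)K(z,y)}{r(x,y,z)}\,dy=\frac{f(z)}B,$$

by Lemmas 1 and 2(a). This does not depend upon $x$, which proves the claims about the algorithm.

Now let the chain continue after the stopping time. The probability that this time is at most $n$ is $1-(1-1/B)^n$. Given that event, the state after $n$ round trips has density $f$, by invariance. This proves (1) and (2). $\square$

As an exact generator, the algorithm takes as many iterations as naive rejection, and each one costs more. Its main use is the guarantee (2) for the unstopped chain, which may of course be much faster. For a product density, a single sweep is exact whatever $B$ is.

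*Example 1.* The density $f_3$ in test A of Devroye [1997] is uniform on $\{x\in[0,1]^3:\min_i x_i\le0.01\}$, so that $1/B=0.029701$. By (2), 153 round trips bring the error below $0.01$. The same number suffices for every orthomonotone density with this value of $B$, in any dimension.

### 5.2 The Worst Densities

Two arms suffice to attain the bound. Let $d\ge2$, $B>1$ and $0<s<1/B$. Define $t$ by $(1-s)(1-t)=1-1/B$, and set

$$f(x)=B\,I\{x_1\le s\ \text{ or }\ x_2\le t\}.\tag{3}$$

Start in the arm $A=\{x_1\le s,\ x_2>t\}$. The first update keeps $x_1\le s$. Both updates of $x_2$ are then uniform on $[0,1]$. If the second one yields $x_2>t$, the round trip ends in $A$. Hence the chain is in $A$ after $n$ round trips with probability at least $(1-t)^n$, while $\int_A f\le Bs$. As $s\downarrow0$, we have $t\to1/B$. Together with (2), this gives

$$\sup_{f:\,f(0)=B}\ \sup_{x:\,f(x)>0}\ \|(K\bar K)^n(x,\cdot)-f\|=(1-1/B)^n\qquad(n\ge1).$$

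### 5.3 Bounding By Product Densities

Let $g(x)=\prod_i g_i(x_i)$, where the density $g_i$ is positive on an interval $(0,s_i)$, $s_i\le\infty$, and vanishes elsewhere. Suppose that $f=gh$, where $h$ is orthomonotone and $h(0)=c<\infty$. Rejection based upon $f\le cg$ takes $c$ trials on average.

Apply the distribution function of $g_i$ to the $i$th coordinate. This turns $f$ into an orthomonotone density on the unit cube that is bounded by $c$, and it turns Gibbs updates into Gibbs updates. From any point with $f(x)>0$, the two-way sampler therefore has error at most $(1-1/c)^n$. The sampler makes no use of $g$, so the bound holds with the best such product density, even if the user does not know it.

*Example 2.* On $(0,\infty)^d$, let $f$ be proportional to $\exp(-\sum_i a_ix_i-\sum_{i<j}b_{ij}x_ix_j)$, with $a_i>0$ and $b_{ij}\ge0$. Take $g_i$ exponential with rate $a_i$. Jensen's inequality yields $c\le\exp(\sum_{i<j}b_{ij}/(a_ia_j))$.

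## 6. THE ONE-WAY SAMPLER

If the initial point has density $\nu$, we write $\nu K^n$ for the density after $n$ forward sweeps. We use the divergences

$$\chi^2(\nu)=\int\frac{(\nu-f)^2}{f},\qquad D(\nu)=\int\nu\log\frac\nu f .$$

### 6.1 Chi-Square Divergence

In this divergence, one sweep is already worth one rejection trial.

**THEOREM 2.** *Let $f$ be as in Theorem 1. If $\chi^2(\nu)<\infty$, then $\chi^2(\nu K)\le(1-1/B)\chi^2(\nu)$. For the densities (3), the factor cannot be reduced.*

*Proof.* We pass to the round trip, as in Fill [1991]. The case $B=1$ is trivial. By Lemma 1, $K$ and $\bar K$ are adjoint operators on $L^2(f)$. By (1),

$$K\bar K=B^{-1}\Pi+(1-B^{-1})S,$$

where $\Pi$ is expectation under $f$, and $S$ is a Markov kernel that preserves $f$. Hence $S$ is a contraction of $L^2(f)$. With $\psi=\nu/f-1$, we have $\Pi\psi=0$, and

$$\chi^2(\nu K)=\langle\bar K\psi,\bar K\psi\rangle=\langle\psi,K\bar K\psi\rangle\le(1-1/B)\langle\psi,\psi\rangle .$$

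Next, let $X$ have density (3), and obtain $Y$ from $X$ by a forward sweep. Then $(Y_1,X_2)$ is distributed as $(X_1,X_2)$. The events $\{Y_1>s\}$ and $\{X_2>t\}$ are almost surely disjoint, and their odds are $(1-s)t/s$ and $s(1-t)/t$. Their squared correlation is the product of the odds, which is $1-1/B$. So the squared norm of $\bar K$ on functions of mean zero is at least $1-1/B$. $\square$

### 6.2 Relative Entropy

After one sweep from a fixed point, $\chi^2$ may be exponentially large in $d$. Theorem 2 then asks for a number of sweeps proportional to $d$. The next result, proved in Appendix A, reduces this to $\log d$.

**THEOREM 3.** *Let $f$ be as in Theorem 1, and let $D(\nu)<\infty$. For all $n$,*

$$D(\nu K^{2n})\le\exp\Bigl(-\frac{n}{72B^2\log(8B)}\Bigr)D(\nu)+50B\log^2(8B).\tag{4}$$

*Furthermore, there is a universal constant $C$ such that, for $0<\epsilon<1$, we have $\|\nu K^n-f\|\le\epsilon$ whenever*

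$$n\ge CB^2\log(8B)\Bigl(\log(2+D(\nu))+\frac{\log(8B)}\epsilon\Bigr).$$

**COROLLARY 1.** *Assume in addition that the integral of $f$ along each line parallel to an axis is either zero or at least $\delta>0$. From every $x\in(0,1]^d$ with $f(x)>0$, the one-way sampler has error at most $1/4$ after*

$$O\Bigl(B^2\log^2(8B)\,\log\bigl(2+d\log(B/\delta)\bigr)\Bigr)$$

*sweeps.*

*Proof.* Almost surely, each state visited has positive coordinates and positive density. Each denominator met in the first sweep is therefore positive, and so at least $\delta$. The last numerator in $K(x,y)$ is $f(y)$. Thus $K(x,y)\le(B/\delta)^df(y)$ for almost all $y$. Apply Theorem 3 to $\nu=K(x,\cdot)$. $\square$

For monotone subsets of $\{0,1\}^d$, we may take $\delta=B/2$. If $f\ge b>0$, we may take $\delta=b$.

### 6.3 The Logarithm Is Needed

**THEOREM 4.** *For every $B>1$ there exist $c>0$, orthomonotone densities $f_d$ on $[0,1]^d$ with $1/B\le f_d\le B$, and points $x^{(d)}\in(0,1]^d$, such that the one-way sampler for $f_d$ satisfies*

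$$\lim_{d\to\infty}\bigl\|K^{\lfloor c\log d\rfloor}(x^{(d)},\cdot)-f_d\bigr\|=1 .$$

With Corollary 1, this shows that for fixed $B>1$, the worst-case number of sweeps over orthomonotone densities with $1/B\le f\le B$ is of exact order $\log d$. The contrast with Theorem 1 is greatest when $B$ is near one. For $B=1.01$, a single round trip has error below $0.01$, while $c\log d$ forward sweeps may leave an error near one.

The construction is in Appendix B. It rests upon the following effect. Let $u$ be a fair bit. Let $v$ be fair when $u=1$ and biased toward one when $u=0$. Then $\mathrm E\,uv=1/4$, just as for independent fair bits. When $u$ is redrawn, this mean rises above $1/4$, and it falls back when $v$ is redrawn.

With many such pairs, a monotone function can detect how far the sweep has advanced. It uses this to plant the same bias in a new set of pairs, smaller by a constant factor. The process can be repeated on the order of $\log d$ times. A backward sweep redraws $v$ before $u$, and the effect disappears.

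## 7. ORTHOUNIMODAL DENSITIES

Let $f$ be a density on $[-1,1]^d$ that is invariant under sign changes of the coordinates and orthomonotone on $[0,1]^d$. The absolute values of the coordinates follow the Gibbs sampler for $2^df$ on $[0,1]^d$, and each update draws a fair sign. So (2) holds with $B=2^df(0)$, which is again the expected number of trials for naive rejection.

Some condition linking the quadrants is necessary. The uniform density on $[0,1]^2\cup[-1,0]^2$ is orthounimodal, but a Gibbs sampler started in the interior of one square never reaches the other.

## SUMMARY AND FUTURE WORK

For bounded orthomonotone densities on the cube, with $d\ge2$, the worst-case error of the two-way Gibbs sampler equals the failure probability of naive rejection. The one-way sampler has no such dimension-free guarantee. Since reversing every other sweep costs nothing, it is a sensible default for this class.

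Two questions about the one-way sampler remain. We do not know whether the factor $B^2$ in Theorem 3 can be replaced by $B$. Nor do we know the worst case over all starting points when the line integrals of $f$ may be arbitrarily small.

## APPENDIX A. Proof of Theorem 3

We write $\mathrm{KL}(P\,\|\,P')$ for relative entropy. We use its chain rule, its convexity, the data processing inequality, and the variational inequality

$$\mathrm{KL}(P\,\|\,P')\ge\mathrm E_P\,\varphi-\log\mathrm E_{P'}e^\varphi.\tag{5}$$

Put

$$w=\frac1{2B},\qquad M=\frac{16}{w^2},\qquad\gamma=\frac w{9\log M}=\frac1{36B\log(8B)} .$$

For $0\le t\le d$, define

$$W_t(x)=\frac1B\int_{[0,1]^t}f(u,x_{>t})\,du,\qquad G=\{x:\ W_t(x)\ge w\text{ for all }t\}.$$

If $U$ is uniform on the cube, then $W_d(U),W_{d-1}(U),\dots,W_0(U)$ is a martingale in $[0,1]$ that starts at $2w$. Stopping it when it first drops below $w$ gives $2w\le\mathrm P\{U\in G\}+w$. The indicator of $G$ is orthomonotone, so by Lemma 2(b),

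$$K(x,G)\ge w\quad\text{for all }x.\tag{6}$$

**LEMMA 3.** *If $\nu$ vanishes off $G$ and $D(\nu)<\infty$, then $D(\nu K)\le(1-\gamma)D(\nu)+1$.*

*Proof.* Let $X$ have density $\nu$, and obtain $Y$ from $X$ by a forward sweep. Let $\kappa_t$ be the relative entropy of the conditional law of $X_t$ given $(Y_{<t},X_{>t})$ with respect to $p_t(\cdot\mid Y_{<t},X_{>t})$. By the chain rule, the $t$th update lowers $D$ by $\mathrm E\kappa_t$. Thus

$$\Lambda\stackrel{\rm def}=D(\nu)-D(\nu K)=\sum_{t=1}^d\mathrm E\kappa_t .$$

Given $(Y_{<t},X_{>t})$, the variables $X_t$ and $Y_{\ge t}$ are independent. So $\kappa_t$ is unchanged if we condition upon further components of $Y$.

Let $q_t(\cdot\mid x_{>t})$ be the conditional density of $X_t$ given $X_{>t}=x_{>t}$, chosen to be a density for every $x_{>t}$. Put $Q_t=q_t(X_t\mid X_{>t})$, so that $\nu(X)=\prod_tQ_t$.

We read $X$ from right to left and cut it into segments. Set $\tau_0=d$. Given $\tau_j$, let $\tau_{j+1}$ be the largest $s$ with $0\le s<\tau_j$ and $\prod_{s<t\le\tau_j}Q_t\ge M$, if there is one. Let $N$ be the number of indices $j$ for which $\tau_j$ is defined, and put

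$$H=\sum_t\log Q_t\;I\{Q_t\ge M\}.$$

In each of the $N-1$ completed segments, the product without its last factor is below $M$. The product over the remaining coordinates is below $M$ as well. Hence $\log\nu(X)\le(2N-1)\log M+H$. On $G$ we have $f=BW_0\ge1/2$, and so

$$D(\nu)\le2\log M\ \mathrm EN+\mathrm EH.\tag{7}$$

*The number of segments.* The event $\{\tau_j=t\}$ is determined by $X_{>t}$. Condition upon $X_{>t}$ within this event, and let $P$ be the conditional law of $(Y_{\le t},X_{\le t})$. Let $P'$ be the law under which $Y_{\le t}$ has the same distribution, but $X_t,\dots,X_1$ are produced by a backward sweep of the first $t$ coordinates from $(Y_{\le t},X_{>t})$. Let $E$ be the set of values of $X_{\le t}$ for which there is no further cut. Put $\sigma=0$ on $E$, and $\sigma=\tau_{j+1}$ otherwise.

Under $P'$, the vector $X_{\le t}$ is the result of a round trip for the orthomonotone section $f(\cdot,X_{>t})$, whose integral $BW_t(X)$ is positive. By (1), the density of this vector is at least

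$$f(\cdot,X_{>t})/f(0,X_{>t})\ \ge\ f(\cdot,X_{>t})/B .$$

Under the uniform law on $[0,1]^t$, the successive products $q_t,\ q_tq_{t-1},\dots$ form a nonnegative martingale of mean one. By the maximal inequality, the complement of $E$ has volume at most $1/M$. As $f/B\le1$,

$$P'(E)\ge W_t(X)-1/M\ge w/2 .$$

For $t=0$, the event $E$ is certain and this bound is trivial.

For $s\le t$, the event $\{s>\sigma\}$ is determined by $X_{>s}$. By the chain rule, the relative entropy between the laws of the stopped sequence $(Y_{\le t},X_t,\dots,X_{\sigma+1})$ under $P$ and $P'$ is $\mathrm E_P\sum_{\sigma<s\le t}\kappa_s$. This sequence determines whether $E$ occurs. Taking $\varphi=-(\log2)I_E$ in (5) gives

$$\mathrm E_P\sum_{\sigma<s\le t}\kappa_s\ \ge\ -P(E)\log2-\log\bigl(1-P'(E)/2\bigr)\ \ge\ \frac w4-P(E).$$

Now take expectations and sum over $t$ and $j$. The segments are disjoint, and exactly one $\tau_j$ is followed by no further cut. Therefore

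$$\Lambda\ge\frac w4\,\mathrm EN-1.\tag{8}$$

*The large factors.* Put $A_t=B^{-1}\int_0^1f(Y_{<t},u,X_{>t})\,du$. Almost surely, $0<A_t\le1$ and $p_t\le1/A_t$. By Lemma 2(b),

$$\mathrm E\{A_t\mid X\}\ge W_t(X)\ge w.$$

Given $(Y_{<t},X_{>t})$, apply (5) with

$$\varphi(u)=\tfrac12A_t\log q_t(u\mid X_{>t})\;I\{q_t(u\mid X_{>t})\ge M\}.$$

Since $\log v\le v-1$, and $v^a-1\le a(v-1)$ for $0\le a\le1$,

$$\log\int p_te^\varphi\le\int_{q_t\ge M}\frac{q_t^{A_t/2}-1}{A_t}\le\int_{q_t\ge M}q_t^{1/2}\le\frac{\mathrm P\{Q_t\ge M\mid X_{>t}\}}{\sqrt M}.$$

Using $1/\sqrt M=w/4$ and $\log M\ge1$, we obtain

$$\mathrm E\kappa_t\ge\frac w2\,\mathrm E\{\log Q_t\,I\{Q_t\ge M\}\}-\frac w4\,\mathrm P\{Q_t\ge M\}\ge\frac w4\,\mathrm E\{\log Q_t\,I\{Q_t\ge M\}\}.$$

Summing over $t$ yields $\mathrm EH\le4\Lambda/w$. With (7), (8) and $\log M\ge4$,

$$D(\nu)\le\frac{8\log M}w(\Lambda+1)+\frac{4\Lambda}w\le\frac{\Lambda+1}\gamma.\qquad\square$$

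*Proof of (4).* Let $K_1(x,\cdot)$ be $K(x,\cdot)$ conditioned upon $G$. By (6), $K=wK_1+(1-w)K_2$ for some Markov kernel $K_2$. Since $fK_1\le f/w$, data processing gives

$$D(\nu K_1)\le\mathrm{KL}(\nu K_1\,\|\,fK_1)+\log\frac1w\le D(\nu)+\log\frac1w .$$

In the same manner, $D(\nu K_2K)\le D(\nu K_2)\le D(\nu)-\log(1-w)$. Apply Lemma 3 to $\nu K_1$. By convexity and the inequality $-(1-w)\log(1-w)\le w$,

$$D(\nu K^2)\le wD(\nu K_1K)+(1-w)D(\nu K_2K)\le(1-w\gamma)D(\nu)+w\Bigl(2+\log\frac1w\Bigr).$$

Iteration proves (4), because $(2+\log(2B))/\gamma\le50B\log^2(8B)$.

*Total variation.* By (4), after $O(B^2\log(8B)\log(2+D(\nu)))$ sweeps the current density $\mu$ satisfies $D(\mu)\le\Delta$, where $\Delta=1+50B\log^2(8B)$. The negative part of $\log(\mu/f)$ has $\mu$-mean at most one. With $L=2(\Delta+1)/\epsilon$, Markov's inequality shows that $\{\mu>e^Lf\}$ has $\mu$-probability at most $\epsilon/2$.

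Let $\mu'$ be $\mu$ conditioned upon the complement of that set. Then $\|\mu-\mu'\|\le\epsilon/2$ and $\chi^2(\mu')\le2e^L$. By Theorem 2 and the Cauchy–Schwarz inequality,

$$\|\mu K^k-f\|\le\frac\epsilon2+\frac12\sqrt{2e^{L-k/B}} .$$

This is at most $\epsilon$ when $k\ge B(L+\log(2/\epsilon^2))$, a quantity that is $O(B^2\log^2(8B)/\epsilon)$. $\square$

## APPENDIX B. Proof of Theorem 4

Put $\beta=\min(1,B-1)$, and define $\eta>0$ by

$$\frac{1+\beta}{2+\beta}=\frac12+48\eta .$$

Let $R$ be a large integer, depending upon $\eta$ only, and put $\lambda=1/(\eta R)$.

The density will be proportional to $1+\beta F$, where $F\in[0,1]$ is a nondecreasing function of the bits $I\{x_i\le1/2\}$. It is then orthomonotone and lies between $1/B$ and $B$. It suffices to follow the bits. If $F_0\le F_1$ are the values of $F$ when a given bit is set to 0 and to 1, an update sets that bit to 1 with probability

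$$\frac{1+\beta F_1}{2+\beta F_0+\beta F_1}\ \in\ \Bigl[\frac12,\ \frac12+\frac{F_1-F_0}4\Bigr].\tag{9}$$

### B.1 The Density

Let $T=\lfloor\log d/(3\log(2R))\rfloor$, $n_{T+1}=\lceil\sqrt d\,\rceil$, and $n_g=2Rn_{g+1}$ for $1\le g\le T$. *Layer* $g$ consists of $2n_gR$ pairs of bits $(u_i,v_i)$, divided into $2n_g$ consecutive *blocks* of $R$ pairs. For large $d$, the $T+1$ layers use fewer than $d$ bits. The other coordinates play no role.

When $g$ is fixed, we write $n=n_g$, and we denote the pairs of layer $g+1$ by $(u'_t,v'_t)$, $1\le t\le n$. For $g\le T$ and $1\le t\le n$, *window* $t$ of layer $g$ consists of blocks $t+1,\dots,t+n$. Its *score* $\sigma_{g,t}$ is the smallest average of $u_iv_i$ over a nonempty initial or final run of blocks of the window.

Let $\rho$ be 0 up to $1/4+4\eta$, 1 from $1/4+8\eta$ on, and linear in between. A window is *off* if $\rho(\sigma_{g,t})=0$ and *on* if $\rho(\sigma_{g,t})=1$. Define

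$$F=\max_{1\le g\le T}\ \max_{1\le t\le n_g}\ \rho(\sigma_{g,t})\max(u'_t,v'_t).$$

This function is nondecreasing. Changing one bit changes each $\rho(\sigma_{g,t})$ by at most $\lambda$.

It remains to number the coordinates. Let $U_j$ and $V_j$ list the bits $u_i$ and $v_i$ of block $j$ in increasing order of $i$. Within each layer, the order is

$$U_1,\dots,U_n,\quad U_{n+1},V_1,\quad U_{n+2},V_2,\quad\dots,\quad U_{2n},V_n,\quad V_{n+1},\dots,V_{2n}.$$

Begin with the list of layer $T+1$, and insert layers $T,T-1,\dots,1$ in turn, as follows. Put $U_1,\dots,U_{n+1},V_1$ immediately before $v'_1$. For $2\le t\le n$, put $U_{n+t},V_t$ immediately before $v'_t$. Put the rest at the end. Every sweep then has two properties.

(P1) When $v'_t$ is updated, both bits have been updated in blocks $1,\dots,t$ of layer $g$, only the $u_i$ in window $t$, and neither bit in later blocks.

(P2) When $u'_t$ is updated, no bit in the last $n/2$ blocks of window $t$ has yet been updated in this sweep.

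Property (P1) is immediate. For (P2), let $u'_t$ lie in block $n_{g+1}+j$ of its layer. If $j\le1$, no bit of layer $g$ precedes it. Otherwise, the sweep has reached no block of layer $g$ beyond $n+(j-1)R$, while $t>n/2+(j-1)R$.

### B.2 A Coupling

Give each bit $b$ an independent uniform $[0,1]$ variable $\omega_b[s]$ for each $s=0,\dots,T$. In sweep $s\ge1$, the bit is set to 1 if and only if $\omega_b[s]$ is at most the probability (9). Define

$$b^-[s]=I\{\omega_b[s]\le1/2\},\qquad b^+[s]=I\{\omega_b[s]\le1/2+\lambda\},$$

and, for each pair $(u,v)$,

$$v^*[s]=\max\Bigl(v^-[s],\ (1-u^+[s])\,I\{\omega_v[s]\le1/2+48\eta\}\Bigr).$$

We have $\mathrm E\,v^*[s]=1/2+24\eta(1-2\lambda)$. For large $R$,

$$\mathrm E\,u^+[s]v^+[s']\le\tfrac14+\eta,\qquad\mathrm E\,v^*[s]\ge\tfrac12+22\eta,\qquad\mathrm E\,u^-[s+1]v^*[s]\ge\tfrac14+11\eta .$$

The starting state is random. Each bit $b$ equals $b^-[0]$, except that $v=v^*[0]$ in layer 1. We regard this as the outcome of a sweep numbered 0.

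An update in sweep $s$ always gives $b\ge b^-[s]$. Call it *quiet* if it gives $b\le b^+[s]$. By (9), the following updates in sweeps $s\ge1$ are quiet:

- any update in layer 1;
- an update of $u'_t$ or $v'_t$ while window $t$ of the preceding layer is off;
- an update of $v'_t$ while $u'_t=1$.

Call a pair *cold* if $uv\le u^+[s]v^+[s']$, where $s$ and $s'$ are the sweeps in which $u$ and $v$ were last updated.

Let $\mathcal E$ be the event that for every layer $g$, every run $J$ of consecutive pairs in it, and all $s,s'\le T$,

$$\sum_{i\in J}\bigl(u_i^+[s]v_i^+[s']-\tfrac14-\eta\bigr)\le\eta n_gR/2 .$$

By Hoeffding's inequality, $\mathrm P\{\mathcal E^c\}\le(T+1)^2d^2\exp(-\eta^2\sqrt d/4)$, which tends to zero. At any moment, a layer splits into at most three runs on which the last update times $(s,s')$ are constant. Therefore, on $\mathcal E$, *a window is off whenever all pairs in its last $n/2$ blocks are cold.*

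**LEMMA 4.** *On $\mathcal E$, for $0\le g\le T$, all updates of sweep $g$ are quiet, except possibly those of bits $v'_t$ of layer $g+1$ with $u'_t=0$. During sweep $g\ge1$, all pairs are cold, except possibly pairs of layer $g$ in which $u$ has been updated and $v$ has not. In particular, all windows outside layer $g$ are off.*

*Proof.* The claim holds for sweep 0 by construction. Assume the first assertion up to some moment of sweep $g$.

If the last update of $v$ was quiet, its pair is cold. If it was not, then $u=0$ at that update, and the pair stays cold until $u$ is next updated, in the following sweep. This gives the second assertion at the present moment.

Hence all windows outside layer $g$ are off. If the next bit to be updated is $u'_t$ of layer $g+1$, then window $t$ of layer $g$ is off too, by (P2). The next update is thus quiet unless it is of the excepted kind. $\square$

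### B.3 Passing On The Bias

We define *flawed* pairs and *bad* blocks recursively, in terms of the uniform variables alone. No pair of layer 1 is flawed. A block of layer $g\le T$ is bad if

(i) it contains more than $\eta R$ flawed pairs, or

(ii) its average of $u^+[g-1]v^+[g-1]$ or of $u^+[g]v^+[g]$ exceeds $1/4+2\eta$, or its average of $u^-[g]v^*[g-1]$ is below $1/4+10\eta$.

The *anchors* of pair $t$ of layer $g+1$ are blocks $t$, $t+1$, $t+n$ and $t+n+1$ of layer $g$, when they exist. That pair is flawed if some run of blocks contains one of its anchors and has a proportion of bad blocks greater than $\eta$.

**LEMMA 5.** *On $\mathcal E$, for $0\le g\le T$, every unflawed pair of layer $g+1$ has $v\ge v^*[g]$ at the end of sweep $g$.*

*Proof.* This holds for $g=0$. Assume it for $g-1$, and consider the update of $v'_t$ in sweep $g$, where pair $t$ is unflawed. We use (P1) throughout.

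In window $t$, we have $u\ge u^-[g]$ for all pairs, and $v\ge v^*[g-1]$ for unflawed pairs. So each block of the window that is not bad has average at least $1/4+9\eta$. Every initial or final run contains an anchor, and thus has average at least $1/4+8\eta$. Window $t$ is on.

A window $k<t$ has the initial run $k+1,\dots,t$. A window $k>t$ has the final run $t+n+1,\dots,k+n$. Each of these runs contains an anchor, and consists of cold pairs by Lemma 4. Its average is therefore at most $1/4+3\eta$, so window $k$ is off. The windows of other layers are off by Lemma 4. All of these remain off if $v'_t$ is set to 0.

If the bit $u'_t$ has $u^+[g]=0$, then $u'_t=0$ by Lemma 4. In that case $F_0=0$ and $F_1=1$, and the probability (9) equals $1/2+48\eta$. In all cases, it is at least $1/2$. This is the claim. $\square$

The last lemma is a counting argument of Peierls type.

**LEMMA 6.** *Put $\epsilon=4^{-1/\eta}$. If $R$ is large enough, depending upon $\eta$ only, then any $j$ given pairs of one layer are all flawed with probability at most $\epsilon^j$.*

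*Proof.* This is clear for layer 1. Assume it for layer $g$, and fix $k$ blocks of that layer. They all satisfy (i) with probability at most $(2^R\epsilon^{\eta R})^k=2^{-Rk}$. By independence and Hoeffding's inequality, they all satisfy (ii) with probability at most $(3e^{-2\eta^2R})^k$. If all are bad, assign a reason to each. There are $2^k$ assignments, and each uses one reason at least $k/2$ times. So all $k$ blocks are bad with probability at most $\theta^k$, where

$$\theta=2\max\bigl(2^{-R},\,3e^{-2\eta^2R}\bigr)^{1/2}.$$

Now suppose that $j\ge1$ given pairs of layer $g+1$ are flawed. Choose a witnessing run for each. Let $V$ be the union of these runs, and let $m$ be its number of blocks. A block is an anchor of at most four pairs, so $m\ge j/4$. A minimal subfamily of runs that covers $V$ covers no block more than twice, so at least $\eta m/2$ blocks of $V$ are bad.

Each component of $V$ contains one of the at most $4j$ anchors of the given pairs. Mark one such anchor in each component. Then $V$ is determined by the set of marked anchors, the lengths of the components, and the ranks of the marked anchors within $V$. This leaves at most $2^{4j}4^m\le2^{18m}$ possibilities for $V$, and at most $2^m$ for its set of bad blocks.

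The probability in question is therefore at most

$$\sum_{m\ge j/4}\bigl(2^{19}\theta^{\eta/2}\bigr)^m .$$

This is at most $\epsilon^j$ once $R$ is so large that $2^{19}\theta^{\eta/2}\le\epsilon^4/2$. $\square$

### B.4 End Of The Proof

The last layer has $N\ge\sqrt d$ pairs. By Lemma 6, the probability that more than $\eta N$ of them are flawed is at most $2^N\epsilon^{\eta N}=2^{-N}$.

Let $A$ be the set of states in which the bits $v$ of that layer have average at least $1/2+20\eta$. By Lemma 5 and the law of large numbers for $v^*[T]$, the state after $T$ sweeps is in $A$ with probability tending to one. This probability is an average over starting points, so some fixed starting point does at least as well.

On the other hand, the volume of $A$ tends to zero, and $f_d\le B$. Hence $\int_Af_d\to0$. The theorem follows with $c=1/(3\log(2R))$. $\square$
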